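\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}
{\Large \textbf{Lowering the neuron count and the width of KART-based universal networks}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} Ismailov used the Kolmogorov-Arnold Representation Theorem (KART) to build a network with $3d+1$ hidden neurons and width $2d+1$ that uniformly approximates every continuous function on $[0,1]^d$. He conjectured that both numbers are minimal. His count lets a neuron use a different threshold on each outgoing edge, and we ask how far the two numbers can be lowered under this count. We prove that a universal network of fixed size with continuous activations needs at least $2d-1$ hidden neurons. This holds for all weights, depths and skip connections, and for every fixed semialgebraic output unit. It also holds for standard multilayer perceptrons, where the known bound for general $d$ was $d+1$. The bound $2d-1$ is attained, with a smooth activation, if skip connections are allowed and the output unit takes a maximum. With skip connections and a linear output, $3d-2$ neurons suffice. Finally, for every $d\geq2$, a network of width $d+1$ with $51$ hidden layers, continuous edge functions and no skip connections represents every continuous function exactly.

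\bigskip

\begin{center}
{\large \textbf{Introduction}}
\end{center}

KART \cite{Kol} writes every continuous function of $d$ variables as a superposition of a fixed number of univariate functions and sums. Maiorov and Pinkus \cite{Mai} deduced that, for a suitable activation function, a network of fixed size approximates all continuous functions with arbitrary accuracy. It is natural to ask how small such a network can be.

Ismailov \cite[Theorem 6]{Is} showed that, for one infinitely differentiable function $\sigma$ and every $d\geq2$, the functions
\begin{equation}
\sum_{p=1}^{2d+1}\sigma\Big(\sum_{q=1}^{d}\lambda_q\sigma(x_q-\theta_p)-\zeta\Big) \tag{1}
\end{equation}
are dense in $C([0,1]^d)$. He counts $d$ neurons in the first hidden layer and $2d+1$ in the second. Guided by Sternfeld's theorem \cite{St} that the number $2d+1$ in KART is optimal, he conjectured that $3d+1$ is the least number of hidden neurons of a universal network. He also conjectured that $2d+1$ is the least width at fixed depth.

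Cheng, Wang and Wang \cite{CWW} have since settled the first question for locally integrable activations. For standard networks and $d\geq 2$ the minimum is $d+1$, and their construction uses a discontinuous activation. They exclude a continuous activation with $d+1$ neurons only for $d=2$, in the absence of skip connections. For continuous activations and larger $d$, we know of no published lower bound above $d+1$.

In this note we show that continuity almost doubles the necessary number of neurons. The new bound is exact under the count of \cite{Is} once the final sum is replaced by a maximum. We also show that the width can be almost halved at a depth that does not depend on $d$.

\medskip

\noindent\textbf{Our contributions.} Neurons are counted as in \cite{Is} (see Remark 1).
\begin{itemize}
\item A lower bound of $2d-1$ hidden neurons for continuous activations, with arbitrary weights, depth and skip connections and any fixed tame output unit, for example a semialgebraic one (Theorem 1). It applies to standard multilayer perceptrons (MLPs) as well.
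\item A universal network with skip connections, a smooth activation, a maximum as output unit and $2d-1$ hidden neurons. With a linear output, $3d-2$ neurons suffice (Theorem 2).
\item The exact price of continuity for these networks with a maximum output: if $s\leq d-1$ first-layer neurons may be discontinuous, the minimum is $2d-1-s$ (Corollary 2).
\item An exact form of KART of width $d+1$ with $51$ hidden layers, a linear output and no skip connections (Theorem 3).
\end{itemize}
Thus the first conjecture fails for a smooth activation when skip connections are allowed, and the second fails at a depth independent of $d$. We do not decide the first conjecture for continuous networks with a linear output and no skip connections.

\bigskip

\begin{center}
{\large \textbf{Remark 1: How the neurons are counted}}
\end{center}

In (1), each first-layer neuron is used with $2d+1$ different thresholds. If every threshold were charged separately, the network would have $(d+1)(2d+1)$ neurons. The same convention in earlier papers is pointed out in \cite{CWW}. It amounts to placing the univariate functions on the edges, as in Kolmogorov-Arnold networks \cite{Liu}. We now state it precisely.

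A \emph{network with $N$ hidden neurons} consists of the following parts.
\begin{itemize}
\item \textbf{Hidden neurons:} For $\mathbf{x}\in\mathbb{R}^d$, the $i$-th neuron receives the signal
\begin{equation}
u_i(\mathbf{x})=\mathbf{w}^i\cdot\mathbf{x}+\sum_{j<i}g_{ij}(u_j(\mathbf{x})),\qquad i=1,\dots,N. \tag{2}
\end{equation}
\item \textbf{Output unit:} A function $R\colon\mathbb{R}^r\to\mathbb{R}$ produces the output $F=R(z_1,\dots,z_r)$, where
\begin{equation}
z_l(\mathbf{x})=\mathbf{c}^l\cdot\mathbf{x}+e_l+\sum_{j\leq N}h_{lj}(u_j(\mathbf{x})),\qquad l=1,\dots,r. \tag{3}
\end{equation}
\end{itemize}
The weights $\mathbf{w}^i,\mathbf{c}^l$, the constants $e_l$ and the \emph{edge functions} $g_{ij},h_{lj}\colon\mathbb{R}\to\mathbb{R}$ may depend on the target function and on the accuracy. Only $N$ and $R$ are fixed. The output is \emph{linear} if $r=1$ and $R(z)=z$. The network has \emph{no skip connections} if its neurons form layers and each layer, as well as the output unit, reads only the layer before it. A class of networks is \emph{universal} if its outputs are dense in $C([0,1]^d)$ in the uniform norm $\|\cdot\|$.

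A neuron is \emph{continuous} if the functions on its outgoing edges are continuous. A \emph{first-layer} neuron is one with $u_i=\mathbf{w}^i\cdot\mathbf{x}$. The network (1) has $N=3d+1$. A standard MLP with $N$ hidden neurons is the special case $g_{ij}(t)=a_{ij}\sigma(t-\theta_j)$, and similarly for $h_{lj}$. Hence our lower bounds hold under both ways of counting. Our upper bounds refer to the count of \cite{Is}.

We call $R$ \emph{tame} if it is definable in an o-minimal expansion of the real field \cite{Dries}. All semialgebraic functions are tame, including sums, products, maxima and ReLU networks. So are finite networks with logistic, tanh or softmax units \cite{Wilkie}. Such an output network may have trainable weights, because they can be supplied as further constant signals $z_l=e_l$.

For approximation, continuous edge functions can always be replaced by one smooth activation.

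\bigskip

\textbf{Lemma 1.} \textit{There is a function $\sigma\in C^\infty(\mathbb{R})$ with the following property. The output of any network with continuous neurons and a continuous output unit is a uniform limit on $[0,1]^d$ of outputs of networks with the same neurons and edges, whose edge functions have the form $\sigma(wt-\theta)$. Here $w$ is common to all edges, and $\theta$ depends on the edge.}

\bigskip

\textbf{Proof.} By \cite[Theorem 4]{Is}, there is $\sigma\in C^\infty(\mathbb{R})$ such that for every interval $[a,b]$, every $h\in C[a,b]$ and every $\varepsilon>0$, some $\theta$ satisfies
\begin{equation}
\Big|h(t)-\sigma\Big(\frac{t}{b-a}-\theta\Big)\Big|<\varepsilon\qquad\text{for all }t\in[a,b]. \tag{4}
\end{equation}
Choose $[a,b]$ whose interior contains all the sets $u_j([0,1]^d)$, and apply (4) to each edge function. By induction on $i$, the new signals $u_i$ converge uniformly to the old ones as $\varepsilon\to0$, and in particular they stay in $[a,b]$. Hence the outputs converge too. \hfill$\square$

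\bigskip

\begin{center}
{\large \textbf{Remark 2: A lower bound for all weights and architectures}}
\end{center}

The usual obstruction to universality is a direction orthogonal to $d-1$ weight vectors \cite{Cai,CWW}. It disposes of $d-1$ neurons. We use continuity to dispose of $d-1$ more.

\bigskip

\textbf{Theorem 1.} \textit{Let $0\leq s\leq d-1$ and let $R$ be tame. There exist a polynomial $f$ and a number $\varepsilon>0$ such that $\|f-F\|\geq\varepsilon$ for every network with output unit $R$ and at most $2d-2-s$ hidden neurons, all of which are continuous except for at most $s$ first-layer neurons. In particular, universality with continuous neurons requires at least $2d-1$ of them.}

\bigskip

We need the following standard consequence of Lebesgue's covering theorem.

\bigskip

\textbf{Lemma 2.} \textit{Let $Q$ be an $n$-dimensional cube of side $\rho$ and let $\psi\colon Q\to\mathbb{R}^{k}$ be continuous, where $k\leq n-1$. For every $J\in\mathbb{N}$ there are $J$ points of $Q$, at mutual distances at least $\rho/J$, at which $\psi$ takes the same value.}

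\bigskip

\textbf{Proof.} Lebesgue's theorem \cite[Chapter IV]{HW} says that if finitely many open sets cover $Q$ and no point lies in more than $n$ of them, then one of them meets two opposite faces.

Fix $\eta>0$. Cover $\psi(Q)$ by finitely many open sets of diameter less than $\eta$, with no point in more than $k+1\leq n$ of them. The connected components of their preimages form an open cover of $Q$ with the same bound on overlaps. We pass to a finite subcover and obtain a component that meets two opposite faces.

This component is connected, so it contains points at distances $\rho/J,2\rho/J,\dots,\rho$ from one of these faces. The values of $\psi$ at these $J$ points differ by less than $\eta$. Now let $\eta\to0$ and use the compactness of $Q^J$. \hfill$\square$

\bigskip

\textbf{Proof of Theorem 1.} Let $\mathbf{o}$ be the center of $[0,1]^d$, and put\begin{equation*}
J=2r+d+1,\qquad \rho=\frac{1}{2\sqrt d},\qquad \delta=\frac{\rho}{J},\qquad t_b=\frac{b\delta}{2J}\quad(b=1,\dots,J).
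\end{equation*}
Let $\Theta$ be the set of tuples $\xi=(\mathbf{x}^1,\dots,\mathbf{x}^J,\mathbf{v})$ of vectors in $\mathbb{R}^d$ such that
\begin{equation*}
|\mathbf{x}^a-\mathbf{o}|\leq\tfrac14,\qquad |\mathbf{x}^a-\mathbf{x}^{a'}|\geq\delta\quad(a\neq a'),\qquad |\mathbf{v}|=1.
\end{equation*}
This set is compact and semialgebraic, and $\dim\Theta\leq dJ+d-1$. Since $0<t_b\leq\delta/2\leq1/4$, the $J^2$ points $\mathbf{x}^a+t_b\mathbf{v}$ are distinct and lie in $[0,1]^d$. For a function $f$ on the cube, define the $J\times J$ matrix
\begin{equation*}
E_\xi f=\big(f(\mathbf{x}^a+t_b\mathbf{v})\big)_{a,b}.
\end{equation*}
Let $Z\subset\mathbb{R}^{J\times J}$ be the closure of the set of matrices
\begin{equation*}
\big(R(A_a+B_b)\big)_{a,b},\qquad A_1,\dots,A_J,B_1,\dots,B_J\in\mathbb{R}^r.
\end{equation*}
We first show that every admissible network satisfies $E_\xi F\in Z$ for some $\xi\in\Theta$. By adding idle neurons, we may assume that $N=2d-2-s$, so that $N\geq d-1$. The discontinuous neurons read only the input, so we may list them first.

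\medskip

\emph{Step 1: The first $d-1$ neurons.} Choose a unit vector $\mathbf{v}$ orthogonal to $\mathbf{w}^1,\dots,\mathbf{w}^{d-1}$. Induction on $i$ in (2) gives
\begin{equation}
u_i(\mathbf{x}+t\mathbf{v})=u_i(\mathbf{x})\qquad\text{for }i<d\text{ and all }\mathbf{x},t. \tag{5}
\end{equation}

\emph{Step 2: The remaining neurons.} For $d\leq i\leq N$ put
\begin{equation*}
\psi_i(\mathbf{x})=\mathbf{w}^i\cdot\mathbf{x}+\sum_{j<d}g_{ij}(u_j(\mathbf{x})).
\end{equation*}
There are $d-s-1$ such functions. Let $Q$ be a $(d-s)$-dimensional cube of side $\rho$, centered at $\mathbf{o}$ and orthogonal to the weights of the discontinuous neurons. Those neurons receive constant signals on $Q$. Therefore all the $u_j$ and $\psi_i$ are continuous on $Q$.

By Lemma 2 there are points $\mathbf{x}^1,\dots,\mathbf{x}^J\in Q$, at mutual distances at least $\delta$, such that $\psi_i(\mathbf{x}^a)$ does not depend on $a$ for any $i$. All points of $Q$ are within $\rho\sqrt d/2=1/4$ of $\mathbf{o}$, so $\xi=(\mathbf{x}^1,\dots,\mathbf{x}^J,\mathbf{v})\in\Theta$. By (2) and (5), for $i\geq d$ we have
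\begin{equation*}
u_i(\mathbf{x}^a+t\mathbf{v})=\psi_i(\mathbf{x}^a)+t\,\mathbf{w}^i\cdot\mathbf{v}+\sum_{d\leq j<i}g_{ij}(u_j(\mathbf{x}^a+t\mathbf{v})).
\end{equation*}
Another induction on $i$ gives
\begin{equation}
u_i(\mathbf{x}^a+t\mathbf{v})=u_i(\mathbf{x}^1+t\mathbf{v})\qquad\text{for }i\geq d\text{ and all }a,t. \tag{6}
\end{equation}
Substituting (5) and (6) into (3), we obtain
\begin{align*}
z_l(\mathbf{x}^a+t_b\mathbf{v})={}&\Big[\mathbf{c}^l\cdot\mathbf{x}^a+e_l+\sum_{j<d}h_{lj}(u_j(\mathbf{x}^a))\Big]\\
&+\Big[t_b\,\mathbf{c}^l\cdot\mathbf{v}+\sum_{j\geq d}h_{lj}(u_j(\mathbf{x}^1+t_b\mathbf{v}))\Big].
\end{align*}
The first bracket depends only on $a$ and $l$, and the second only on $b$ and $l$. Hence $E_\xi F\in Z$.

\medskip

\emph{Step 3: The target function.} We use four facts about definable sets \cite[Chapter 4]{Dries}.
\begin{itemize}
\item Definable maps do not increase dimension.
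\item Taking the closure preserves dimension.
\item A set fibered over a base of dimension at most $m$, with fibers of dimension at most $m'$, has dimension at most $m+m'$.
\item A subset of $\mathbb{R}^n$ of dimension less than $n$ has empty interior.
\end{itemize}
The first two facts give $\dim Z\leq2rJ$.

Let $P$ be the space of polynomials in $d$ variables of degree less than $J^2$. These polynomials interpolate arbitrary data at $J^2$ distinct points, so each linear map $E_\xi\colon P\to\mathbb{R}^{J\times J}$ is onto. Consequently the definable set
\begin{equation*}
\Sigma=\{(\xi,f)\in\Theta\times P:\ E_\xi f\in Z\}
\end{equation*}
has fibers over $\Theta$ of dimension $\dim Z+\dim P-J^2$. Since $J^2=2rJ+dJ+J$, we get
\begin{equation*}
\dim\Sigma\leq(dJ+d-1)+2rJ+\dim P-J^2<\dim P.
\end{equation*}
Thus some $f\in P$ lies outside the projection of $\Sigma$, that is, $E_\xi f\notin Z$ for all $\xi\in\Theta$. The set $Z$ is closed and $\Theta$ is compact, so
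\begin{equation*}
\varepsilon=\min_{\xi\in\Theta}\operatorname{dist}(E_\xi f,Z)>0,
\end{equation*}
where the distance is taken in the maximum norm on matrices. Neither $f$ nor $\varepsilon$ depends on the network. For the tuple $\xi$ found in Step 2, we have $\|f-F\|\geq\operatorname{dist}(E_\xi f,Z)\geq\varepsilon$. \hfill$\square$

\bigskip

Without skip connections, all $2d-1$ neurons must already occur in the first two hidden layers.

\bigskip

\textbf{Corollary 1.} \textit{Consider networks without skip connections whose first two hidden layers have $n_1$ and $n_2$ neurons, the first layer being continuous. If $n_1+n_2\leq2d-2$, these networks are not universal, whatever function is applied to the signals of the second layer.}

\bigskip

\textbf{Proof.} Take $f$ and $Z$ from the above proof for $s=0$ and a linear output. If $n_1<d$, then $F$ is constant along some unit vector $\mathbf{v}$. For any $\xi\in\Theta$ with this $\mathbf{v}$, the entries of $E_\xi F$ depend only on $a$.

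If $n_1\geq d$, apply Steps 1 and 2 to the first two layers. The second-layer neurons have indices at least $d$, so by (6) the entries of $E_\xi F$ depend only on $b$. In both cases $E_\xi F\in Z$, and hence $\|f-F\|\geq\varepsilon$. \hfill$\square$

\bigskip

\begin{center}
{\large \textbf{Remark 3: A maximum in place of the sum}}
\end{center}

We now show that Theorem 1 cannot be improved. The construction uses shifted grids, as do Kolmogorov's proof \cite{Kol} and the networks of Yarotsky \cite{Yar}. Two devices reduce the count. The last variable is not discretized. Also, a grid that gives an unreliable value is removed from the maximum by a penalty, which comes directly from the first layer.

\bigskip

\textbf{Theorem 2.} \textit{Let $0\leq s\leq d-1$. Allow skip connections, and let all neurons be continuous except for $s$ first-layer neurons.}

\smallskip

(a) \textit{The networks with $2d-1-s$ hidden neurons and output unit $\max(z_1,\dots,z_d)$ are universal.}

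(b) \textit{The networks with $3d-2-2s$ hidden neurons and a linear output are universal.}

\smallskip

\noindent\textit{For $s=0$, both statements hold with the smooth activation $\sigma$ of Lemma 1. In particular, the functions}
\begin{equation}
\max_{1\leq p\leq d}\Big[\sigma\Big(\sum_{q=1}^{d-1}\lambda_q\sigma(x_q-\theta_p)+\lambda_dx_d-\zeta\Big)-\sum_{q=1}^{d-1}\sigma(x_q-\eta_p)\Big] \tag{7}
\end{equation}
\textit{are dense in $C([0,1]^d)$.}

\bigskip

\textbf{Proof.} Let $f\in C([0,1]^d)$ and $\varepsilon>0$, and put $n=d-s$. Choose $M\in\mathbb{N}$ such that $|f(\mathbf{x})-f(\mathbf{x}')|\leq\varepsilon$ whenever $\max_q|x_q-x_q'|\leq1/M$. For $p=1,\dots,n$ put
\begin{equation*}
G_p=\bigcup_{j=0}^{M-1}\Big(\frac{j}{M}+\frac{p-1}{nM},\ \frac{j}{M}+\frac{p}{nM}\Big).
\end{equation*}
These sets are pairwise disjoint. Let $G_p'$ be the union of the closed middle thirds of the intervals of $G_p$.

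Let $h_p$ be the continuous function with $h_p(0)=0$ that rises linearly by $1$ on each interval of $G_p'$ and is locally constant elsewhere. Then $|h_p(t)-Mt|\leq1$ on $[0,1]$, and $h_p$ takes values in $\{0,\dots,M\}$ outside $G_p'$. Let $r_p\geq0$ be a continuous function that vanishes outside $G_p$ and equals $2\|f\|$ on $G_p'$.

Put $k_{pq}(t)=\lfloor Mt\rfloor$ for $q\leq s$ and $k_{pq}=h_p$ for $s<q<d$, and define
\begin{equation*}
\phi_p(\mathbf{x})=x_d+2\sum_{q=1}^{d-1}(M+1)^{q-1}k_{pq}(x_q).
\end{equation*}
For $\mathbf{m}\in\{0,\dots,M\}^{d-1}$, the numbers $c(\mathbf{m})=2\sum_q(M+1)^{q-1}m_q$ are distinct even integers. Hence there is a continuous function $g\colon\mathbb{R}\to\mathbb{R}$ with $|g|\leq\|f\|$ and
\begin{equation*}
g(c(\mathbf{m})+t)=f(\mathbf{m}/M,t)\qquad\text{for all }\mathbf{m}\text{ and all }t\in[0,1].
\end{equation*}
Finally, put
\begin{equation*}
z_p(\mathbf{x})=g(\phi_p(\mathbf{x}))-\sum_{s<q<d}r_p(x_q).
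\end{equation*}

Fix $\mathbf{x}\in[0,1]^d$, and consider the $n-1$ coordinates $x_q$ with $s<q<d$. If one of them lies in $G_p'$, then $z_p(\mathbf{x})\leq-\|f\|\leq f(\mathbf{x})$. If none does, then all the $k_{pq}(x_q)$ are integers, and
\begin{equation}
|g(\phi_p(\mathbf{x}))-f(\mathbf{x})|\leq\varepsilon. \tag{8}
\end{equation}
Thus $z_p(\mathbf{x})\leq f(\mathbf{x})+\varepsilon$ for every $p$. On the other hand, one of the $n$ disjoint sets $G_p$ contains none of these $n-1$ coordinates. For this $p$ the penalty vanishes and (8) holds. Therefore
\begin{equation*}
\big\|f-\max(z_1,\dots,z_n)\big\|\leq\varepsilon.
\end{equation*}
The hidden neurons receive the signals $x_1,\dots,x_{d-1}$ and $\phi_1,\dots,\phi_n$. There are $2d-1-s$ of them, and only the first $s$ are discontinuous. Repeating $z_1$ if $n<d$, we obtain (a).

To prove (b), add $n-1$ neurons with the signals
\begin{equation*}
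\mu_p=z_p-z_1-\sum_{2\leq j<p}\max(\mu_j,0),\qquad p=2,\dots,n.
\end{equation*}
These signals have the form (2). By induction on $p$,
\begin{equation*}
z_1+\sum_{j=2}^{p}\max(\mu_j,0)=\max(z_1,\dots,z_p).
\end{equation*}
For $p=n$ the left-hand side is a linear output, and the total number of neurons is $3d-2-2s$.

For $s=0$, Lemma 1 gives the versions with a smooth activation. To obtain (7), put $L=2(M+1)^{d-1}$, so that $\phi_p/L$ takes values in $[0,1]$. Let $\lambda_d=1/L$ and $\lambda_q=2(M+1)^{q-1}/L$ for $q<d$. By (4), choose $\zeta$ so that $\sigma(t-\zeta)$ is close to $g(Lt)$ on $[0,1]$. Then choose $\theta_p$ and $\eta_p$ so that $\sigma(t-\theta_p)$ and $\sigma(t-\eta_p)$ are close to $h_p$ and $r_p$ on $[0,1]$. Since $\sigma$ is uniformly continuous on bounded intervals, (7) can be made arbitrarily close to $\max_pz_p$. \hfill$\square$

\bigskip

The maximum is semialgebraic, so Theorems 1 and 2 determine the minimum exactly.

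\bigskip

\textbf{Corollary 2.} \textit{Let $0\leq s\leq d-1$. Consider networks (2)--(3) in which at most $s$ first-layer neurons are discontinuous and all other neurons are continuous. With the output unit $\max(z_1,\dots,z_d)$, the least number of hidden neurons needed for universality is exactly $2d-1-s$. No tame output unit gives a smaller number.}

\bigskip

Thus each discontinuous first-layer neuron saves exactly one neuron. For $s=0$ and $d=1$ we recover the single neuron of \cite[Theorem 4]{Is}. For $s=d-1$ the construction uses $d$ neurons. This is consistent with the minimum $d+1$ of \cite{CWW}, where the input may enter only the first hidden layer.

\bigskip

\begin{center}
{\large \textbf{Remark 4: Width at a depth independent of the dimension}}
\end{center}

A network without skip connections needs width at least $d$ in order to be universal \cite{Cai}. It is easy to reach width close to $d$ by evaluating the $2d+1$ terms of KART one after another, but then the depth grows with $d$. To keep the depth bounded, we evaluate $\lfloor d/2\rfloor$ terms at once, in the very neurons that store the input, and then restore the input.

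\bigskip

\textbf{Theorem 3.} \textit{Let $d\geq2$. Every $f\in C([0,1]^d)$ is exactly the output of a network with continuous neurons, a linear output, no skip connections, and $51$ hidden layers of at most $d+1$ neurons each. In every layer, $d$ of the signals do not depend on $f$. Consequently, this architecture is universal with the smooth activation of Lemma 1.}

\bigskip

Put $m=\lfloor d/2\rfloor$. A \emph{block} is a family of continuous functions
\begin{gather*}
\alpha_{iq}\colon[0,1]\to[0,1]\qquad(i\leq m;\ q=i\text{ or }m<q\leq d),\\
\beta_{i0}\colon[0,1]\to\mathbb{R},\qquad\beta_{ij}\colon[0,d]\to\mathbb{R}\qquad(1\leq i,j\leq m),
\end{gather*}
in which $\alpha_{ii}$ and $\beta_{i0}$ are nondecreasing. We call the block \emph{invertible} if all the $\alpha_{ii}$ and $\beta_{i0}$ are strictly increasing. For $i=1,\dots,m$, a block defines
\begin{equation}
y_i=\alpha_{ii}(x_i)+\sum_{q>m}\alpha_{iq}(x_q),\qquad \phi_i=\beta_{i0}(x_{m+i})+\sum_{j=1}^{m}\beta_{ij}(y_j). \tag{9}
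\end{equation}
Note that $y_i\in[0,d]$. Updating two halves of the coordinates in turn is the idea behind coupling layers \cite{Dinh}.

We take $13$ blocks and index their functions $y_p,\phi_p$ by the pairs $p=(\text{block},i)$. There are $k=13m$ indices, and $k>4d$ because $d\leq2m+1$.

\bigskip

\textbf{Lemma 3.} \textit{There are $13$ invertible blocks such that every $f\in C([0,1]^d)$ equals $\sum_pg_p(\phi_p)$ for some continuous functions $g_p\colon\mathbb{R}\to\mathbb{R}$.}

\bigskip

\textbf{Proof.} We adapt the category proof of KART due to Hedberg and Kahane \cite{Hed,Kah}. The $13$-tuples of blocks form a complete metric space $\mathcal{B}$ under the uniform distance. For rational $t<t'$, each of the conditions $\alpha_{ii}(t)<\alpha_{ii}(t')$ and $\beta_{i0}(t)<\beta_{i0}(t')$ is open and dense. Hence the tuples of invertible blocks form a dense $G_\delta$ set $\mathcal{B}_+$.

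Fix $\kappa$ with $4d/k<\kappa<1$. For $\|f\|=1$, let $U_f\subset\mathcal{B}$ be the set of tuples for which there are continuous functions $g_p\colon\mathbb{R}\to[-1/k,1/k]$ with
\begin{equation*}
\Big\|f-\sum_pg_p(\phi_p)\Big\|<\kappa.
\end{equation*}
This set is open. To show that it is dense, take a tuple in $\mathcal{B}_+$ and a small $\eta>0$. Choose $\tau\in(0,\eta)$ so that every function of the tuple varies by less than $\eta/4$ on intervals of length $\tau$. We modify the tuple in two stages.

\medskip

\emph{First stage.} For each $p$ choose a finite union $G_p\subset(0,1)$ of open intervals. We require that the sets $G_p$ be pairwise disjoint, and that the components of $G_p$ and of $[0,1]\setminus G_p$ be shorter than $\tau$.

Replace the functions $\alpha_{iq}$ and $\beta_{i0}$ belonging to $p$ by continuous functions, within $\eta$ of the original ones, that are constant on each component of $[0,1]\setminus G_p$ and linear in between. The constants can be chosen linearly independent over $\mathbb{Q}$. We can also keep the required ranges and monotonicity, since the original $\alpha_{ii}$ and $\beta_{i0}$ are strictly increasing.

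Call $p$ \emph{disturbed} at $\mathbf{x}$ if some coordinate of $\mathbf{x}$ lies in $G_p$. At the points where $p$ is not disturbed, $y_p$ takes finitely many values. By linear independence, the value determines the components of $[0,1]\setminus G_p$ that contain $x_{m+1},\dots,x_d$. Let $Y$ be the finite set of all these values, for all $p$.

\medskip

\emph{Second stage.} Choose pairwise disjoint finite unions $H_p\subset(0,d)\setminus Y$ of open intervals. We require that the components of $H_p$ and of $[0,d]\setminus H_p$ be shorter than $\tau$, and that each of the latter contain at most one point of $Y$.

Replace the functions $\beta_{ij}$, $j\geq1$, belonging to $p$ by continuous functions, within $\eta$ of the original ones, that are constant on each component of $[0,d]\setminus H_p$. Choose the new constants so that, together with those of the first stage, they remain linearly independent over $\mathbb{Q}$.

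Call $p$ \emph{good} at $\mathbf{x}$ if it is not disturbed and none of the values $y_1(\mathbf{x}),\dots,y_m(\mathbf{x})$ of its own block lies in $H_p$.

\medskip

\emph{At every point, at most $2d$ indices are not good.} The sets $G_p$ are disjoint, so at most $d$ indices are disturbed. If $p$ is neither disturbed nor good, then $y_{p'}(\mathbf{x})\in H_p$ for some $p'$. Then $y_{p'}(\mathbf{x})\notin Y$, so $p'$ is disturbed. The sets $H_p$ are disjoint, so each disturbed $p'$ accounts for at most one such $p$.

\medskip

\emph{A good index locates the point.} At the points where $p$ is good, $\phi_p$ takes finitely many values. Suppose that $p$ is good at $\mathbf{x}$ and $\mathbf{x}'$, and that $\phi_p(\mathbf{x})=\phi_p(\mathbf{x}')$. By linear independence, for each $y_j$ of its block, $y_j(\mathbf{x})$ and $y_j(\mathbf{x}')$ lie in the same component of $[0,d]\setminus H_p$. In particular, they differ by less than $\tau$.

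The values $y_p(\mathbf{x})$ and $y_p(\mathbf{x}')$ also belong to $Y$, so they are equal. Hence $|x_q-x_q'|<\tau$ for $q>m$. Denoting the original functions by $\alpha_{jq}^0$, we get from (9) that
\begin{equation*}
|\alpha^0_{jj}(x_j)-\alpha^0_{jj}(x_j')|\leq\tau+2d\eta+d\eta\leq(3d+1)\eta,\qquad j=1,\dots,m.
\end{equation*}
The functions $\alpha^0_{jj}$ are strictly increasing and do not depend on $\eta$. Therefore, if $\eta$ is small enough,
\begin{equation}
|f(\mathbf{x})-f(\mathbf{x}')|\leq\tfrac12\big(\kappa-4d/k\big). \tag{10}
\end{equation}

For each value that $\phi_p$ takes where $p$ is good, choose one such point $\mathbf{x}'$, and let $g_p$ equal $f(\mathbf{x}')/k$ at this value. Extend $g_p$ continuously with $|g_p|\leq1/k$. Using (10) for the good indices and the bound $2/k$ for the others, we obtain
\begin{equation*}
\Big|f(\mathbf{x})-\sum_pg_p(\phi_p(\mathbf{x}))\Big|\leq\sum_p\Big|\frac{f(\mathbf{x})}{k}-g_p(\phi_p(\mathbf{x}))\Big|\leq\frac12\Big(\kappa-\frac{4d}{k}\Big)+\frac{4d}{k}<\kappa.
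\end{equation*}
Thus the modified tuple lies in $U_f$, and $U_f$ is dense.

By Baire's theorem, some tuple in $\mathcal{B}_+$ lies in $U_f$ for all $f$ in a countable dense subset of the unit sphere of $C([0,1]^d)$. For this tuple, every $f\in C([0,1]^d)$ admits continuous functions $g_p$ with
\begin{equation*}
|g_p|\leq\frac{\|f\|}{k},\qquad\Big\|f-\sum_pg_p(\phi_p)\Big\|\leq\frac{1+\kappa}{2}\,\|f\|.
\end{equation*}
Apply this repeatedly to the remainders. The resulting series of outer functions converge uniformly, and their sums represent $f$. \hfill$\square$

\bigskip

\textbf{Proof of Theorem 3.} Take the blocks from Lemma 3. The first hidden layer has the signals $x_1,\dots,x_d$. Suppose that we have reached a layer in which each $x_q$ is a continuous function of a single signal. For the next block we append four layers, with the signals
\begin{align*}
&\text{(i)}&&y_1,\dots,y_m,\quad x_{m+1},\dots,x_{2m};\\
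&\text{(ii)}&&y_1,\dots,y_m,\quad \phi_1,\dots,\phi_m;\\
&\text{(iii)}&&y_1,\dots,y_m,\quad \beta_{10}(x_{m+1}),\dots,\beta_{m0}(x_{2m});\\
&\text{(iv)}&&\alpha_{11}(x_1),\dots,\alpha_{mm}(x_m),\quad x_{m+1},\dots,x_{2m}.
\end{align*}
If $d$ is odd, each of these layers also carries $x_d$.

Every signal is a sum of continuous univariate functions of the signals in the preceding layer. For (i) and (ii) this is (9). For (iii) and (iv) we use
\begin{equation*}
\beta_{i0}(x_{m+i})=\phi_i-\sum_{j=1}^m\beta_{ij}(y_j),\qquad\alpha_{ii}(x_i)=y_i-\sum_{q>m}\alpha_{iq}(x_q),
\end{equation*}
together with the continuous inverses of the functions $\beta_{i0}$. Edge functions defined on compact intervals are extended continuously to $\mathbb{R}$. Since the $\alpha_{ii}$ are invertible, each $x_q$ is again a continuous function of a single signal in layer (iv). So we can proceed to the next block.

One further neuron in each layer carries a running sum, as in \cite{Hanin}. Between layers (ii) and (iii) it gains the terms $g_p(\phi_p)$ of the current block, and otherwise it is passed on unchanged. In the last block we stop at layer (ii), and the output adds the remaining terms to the running sum. By Lemma 3, the output equals $f$.

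The number of hidden layers is $1+4\cdot12+2=51$, and only the running sum depends on $f$. The last assertion of the theorem follows from Lemma 1. \hfill$\square$

\bigskip

\textbf{Comparison with related results.} Sternfeld's theorem \cite{St} says that, for $d\geq2$, at least $2d+1$ fixed inner functions are needed to represent all continuous functions as in KART. Theorem 3 is consistent with it, because the inner functions $\phi_p$ are spread over several layers. Hanin and Sellke \cite{Hanin} obtained width $d+1$ for standard ReLU networks, with a depth that grows with the accuracy. In Theorem 3 the representation is exact and the depth is an absolute constant, but neurons are counted as in \cite{Is}.

For continuous activations, Theorem 1 improves the lower bound $d+1$ of \cite{CWW} for every $d\geq3$. For $d=2$ and no skip connections, their bound of four neurons remains the better one. The table summarizes the results for $d\geq2$.

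\begin{table}[ht]
\caption{Sizes of universal networks on $[0,1]^d$}
\begin{center}
\small
\begin{tabular}{p{3cm} p{1.8cm} p{1.9cm} p{4.2cm} p{2.4cm}}
\textbf{Activation} & \textbf{Output} & \textbf{Skip connections} & \textbf{Result} & \textbf{Reference}\\
\hline
Specific $C^\infty$ & linear & no & $3d+1$ neurons and width $2d+1$ suffice & \cite{Is}\\
Locally integrable & linear & no & the minimum is $d+1$ neurons (standard count) & \cite{CWW}\\
\hline
Any continuous & any tame & allowed & $2d-1$ neurons are necessary (either count) & Theorem 1\\
Specific $C^\infty$ & maximum & yes & $2d-1$ neurons suffice & Theorem 2(a)\\
Specific $C^\infty$ & linear & yes & $3d-2$ neurons suffice & Theorem 2(b)\\
Specific $C^\infty$ & linear & no & width $d+1$ suffices with $51$ hidden layers & Theorem 3\\
\hline
\end{tabular}
\end{center}
\noindent\textit{Note:} Unless stated otherwise, neurons are counted as in Remark 1.
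\end{table}

\bigskip

\begin{center}
{\large \textbf{Conclusion}}
\end{center}

We have examined how far the numbers $3d+1$ and $2d+1$ of \cite{Is} can be lowered when neurons are counted as in that paper. For continuous activations, no choice of weights, depth, skip connections or tame output unit brings the number of hidden neurons below $2d-1$. With skip connections and a maximum as output unit, this number is attained. The least width at a depth independent of the dimension is $d$ or $d+1$.

Some questions remain open here. For a linear output, we have only placed the minimum between $2d-1$ and $3d-2$ when skip connections are allowed, and between $2d-1$ and $3d+1$ when they are not. We also do not decide between the widths $d$ and $d+1$, and we have not tried to minimize the depth $51$.

\medskip

\noindent\textbf{Practical relevance.} The constructions rely on highly irregular edge functions and do not provide a training method. The lower bound applies to all the usual continuous activations, as well as to learnable ones such as splines. It shows that refining the activations alone cannot make a network with fewer than $2d-1$ hidden neurons universal in the uniform norm.

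\bigskip

\end{document}
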